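# How Many Slices Are Needed to Solve a Tensor Linear System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice-based solvers for the t-product system $\mathcal A*\mathcal X=\mathcal B$ access $\mathcal A$ through its row, column or frontal slices. Existing frontal slice methods read all $n$ frontal slices, because each of them enters the residual. We show that this is unnecessary. For a generic overdetermined consistent system with $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$ and $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$, the number of frontal slices needed for an exact solution is $\lceil\tau\rceil$ or $\lceil\tau\rceil+1$, where $\tau=n(1-r/n_2+r/n_1)$ and $r=\min\{n_2,n_3\}$. More generally, we determine to within one slice the full trade-off among row, column and frontal slices, with a lower bound that covers all adaptive procedures. This gives an optimal rule for choosing among the three types. We also give a polynomial-time solver that reads at most $\frac43\tau+2$ frontal slices, and a Kaczmarz method for frontal slices when $n_3\ge n_2$.

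## 1. Introduction

The t-product [9] extends matrix algebra to third-order tensors and is used in imaging, regression and signal processing. We consider consistent systems

$$\mathcal A*\mathcal X=\mathcal B,\tag{1.1}$$

where $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$, $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$ and $n_1>n_2$. The tensor $\mathcal B$ is available in full, while $\mathcal A$ must be loaded or measured one slice at a time.

A row slice of $\mathcal A$ supplies complete equations for $\mathcal X$. One can project onto them [14, 17], and generically $n_2$ of the $n_1$ row slices determine the solution. A frontal slice supplies only one term of every equation. Luo and Ma [13] initiated the study of this kind of access. They explained why the usual sketch-and-project construction does not apply, and proposed Frontal Slice Descent (FSD), which visits all frontal slices repeatedly and approximates the residual from stored iterates. As their primary goal for future work, they asked for a criterion for choosing among frontal, row and column slices. They also proposed switching adaptively among the three.

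We answer this question when cost is measured by the slices read. The key fact is that $\mathcal B$ carries information about the unread part of $\mathcal A$. Suppose that $a<n_2$ row slices and $c<n_2$ column slices have been read. We prove that the number of frontal slices needed is, up to rounding and one additional slice,

$$\tau(a,c)=n\left(1-\frac{n_1-n_2}{n_1-a}\,\theta_c\right),\qquad \theta_c=\min\left\{1,\frac{n_3}{n_2-c}\right\}.\tag{1.2}$$

Put $r=\min\{n_2,n_3\}$, $\theta=r/n_2$, $\gamma=n_2/n_1$ and $\tau=\tau(0,0)$. For frontal slices alone, the fraction of $\mathcal A$ that must be read is

$$\tau/n=(1-\theta)\cdot 1+\theta\cdot\gamma .\tag{1.3}$$

The corresponding fractions are $1$ for column slices and $\gamma$ for row slices. Thus frontal slices interpolate linearly between the other two types as the number of right-hand sides grows. If $n_3\ge n_2$ and $n_1\ge nn_2$, a single frontal slice determines $\mathcal X$.

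The contributions are as follows.

1. We prove the threshold (1.2) and derive a selection rule that is optimal, up to the price of two frontal slices, among all adaptive strategies (Theorem 1 and Corollary 2).
2. We give a Kaczmarz method that reads one frontal slice per step when $\mathcal X$ is right invertible. It needs no learning rate, history or near-orthogonality of the slices (Theorem 3). For $n_3<n_2$, we determine how many unknowns any such slice-by-slice reformulation requires (Theorem 7).
3. We give a polynomial-time solver for every $n_3$. Its slice count is optimal for $n_3\ge n_2$ and at most $\frac43\tau+2$ in general. With a few more slices, its noise amplification on Gaussian systems is independent of the dimensions (Theorem 4, Corollary 5 and Theorem 6).

**Organization.** Section 2 gives background and related work. Section 3 presents the algorithms, and Section 4 states the results. Section 5 contains examples, and Section 6 lists open questions. The proofs are in the appendices.

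## 2. Background

**Notation.** The frontal slices of $\mathcal A$ are $A_j$, indexed by $j\in\mathbb Z_n$. The letters $x,y,z,w$ usually denote tensors with one column. The symbol $\|\cdot\|$ is the Euclidean norm for these and the spectral norm for matrices.

A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. It then holds almost surely under every distribution with a density. To show that a matrix depending polynomially on the data generically has full rank, it suffices to give one example, which may be complex.

### 2.1. The Tensor t-product

Let $\Omega$ be the set of $n$-th roots of unity, which we call frequencies. The t-product and the Fourier slices are

$$(\mathcal A*\mathcal X)_j=\sum_{l\in\mathbb Z_n}A_{j-l}X_l,\qquad \hat A(\omega)=\sum_{j\in\mathbb Z_n}\omega^jA_j\quad(\omega\in\Omega).$$

The Fourier slices of $\mathcal A*\mathcal X$ are $\hat A(\omega)\hat X(\omega)$, and $\sum_\omega\|\hat y(\omega)\|^2=n\|y\|^2$. A tensor is left (right) invertible if all its Fourier slices have full column (row) rank. The transpose is defined by $(\mathcal A^T)_j=A_{-j}^T$, and $\mathcal I$ is the identity tensor.

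For $\mathcal T$ of size $m_1\times m_2\times n$ and $J\subseteq\mathbb Z_n$, define the $|J|m_1\times nm_2$ block matrix

$$C_J(\mathcal T)=(T_{j-l})_{j\in J,\ l\in\mathbb Z_n}.$$

Write $C_j$ for $C_{\{j\}}$, and let $\operatorname{unfold}(y)$ stack the frontal slices of $y$. Then $C_J(\mathcal T)\operatorname{unfold}(y)$ lists the slices $(\mathcal T*y)_j$, $j\in J$. Translating $J$ only permutes rows and columns of $C_J(\mathcal T)$. The largest and smallest singular values of $\operatorname{bcirc}(\mathcal T)=C_{\mathbb Z_n}(\mathcal T)$ are denoted by $\|\mathcal T\|_{op}$ and $\sigma_{\min}(\mathcal T)$. We have $\|\mathcal T\|_{op}=\max_\omega\|\hat T(\omega)\|\le\sqrt n\,\|\mathcal T\|_F$.

**Definition 2.1.** A *slice procedure* receives $\mathcal B$, reads slices of $\mathcal A$, and returns a tensor. It may be randomized, and it may choose the type and index of each slice from everything seen so far. Apart from measurability, its computations are unrestricted.

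A collection of slices *determines the system* if $(\mathcal A,\mathcal X)$ is the only pair of the given sizes whose t-product is $\mathcal B$ and whose first member has those slices.

### 2.2. Related Works

Row slice methods were developed by Ma and Molitor [14] and Tang et al. [17]. Recent row and column variants include [19, 7]. For frontal slices, Luo and Ma [13] prove convergence of cyclic FSD under a condition that requires the slices to be nearly orthogonal. Krylov methods and variance-reduced solvers for sums of matrices [8] can also be run on frontal slices. All of these frontal approaches read every slice. Lower bounds on matrix-vector products, such as [5], count applications of the whole operator and concern a different resource.

The closest results on uniqueness come from signal processing, where $\mathcal X$ is an unknown filter and $\mathcal A$ is a partly known input. De Carvalho and Slock [4] study identifiability for semi-blind multichannel estimation. Li, Lee and Bresler [11] find the optimal sample complexity of blind gain calibration with a generic subspace constraint. Theirs is the analogue of our case $n_2=n_3=1$. Koliander et al. [10] use Jacobian ranks and a card-dealing construction to count degrees of freedom of block-fading channels. These works do not give (1.2). The main difficulty is the case $n_3<n_2$, where the filter has no right inverse and uniqueness is a nonlinear question.

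Several of our tools have earlier sources. Solving for an inverse filter is standard in equalization and self-calibration [1, 12], and Algorithm 2 is related to the cross-relation method [20]. Our passage from tangent spaces to global uniqueness follows Connelly's argument in rigidity theory [3]. The contraction estimate for Algorithm 1 is the usual one for random projections [16, 6].

## 3. Algorithms That Skip Frontal Slices

### 3.1. Using Frontal Slices as Right-Hand Sides

Suppose that $\mathcal A$ is left invertible and $\mathcal X$ is right invertible. Equivalently, every $\hat B(\omega)$ has rank $n_2$, which can be checked before reading any slice. This holds generically when $n_3\ge n_2$.

Then $\hat A(\omega)$ and $\hat B(\omega)$ have the same range. A compact t-SVD of $\mathcal B$ gives $\mathcal Q\in\mathbb R^{n_1\times n_2\times n}$ whose Fourier slices are orthonormal bases of these ranges. With $\mathcal W_*=\mathcal Q^T*\mathcal A$,

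$$\mathcal Q*\mathcal W_*=\mathcal A,\qquad \mathcal X=\mathcal W_*^{-1}*\mathcal Q^T*\mathcal B.\tag{3.1}$$

In the first equation, $\mathcal A$ is the right-hand side. Each frontal slice therefore supplies complete equations for $\mathcal W_*$, and we can project onto them.

> **Algorithm 1 (Frontal Kaczmarz).**
>
> **Initialize:** compute $\mathcal Q$ from $\mathcal B$, and set $\mathcal W(0)=0$.
>
> **For** $t=0,1,\dots$: draw $j\in\mathbb Z_n$ uniformly and independently, read $A_j$, and set
> $$\operatorname{unfold}\mathcal W(t+1)=\operatorname{unfold}\mathcal W(t)+C_j(\mathcal Q)^\dagger\big(A_j-C_j(\mathcal Q)\operatorname{unfold}\mathcal W(t)\big).$$
>
> **Output:** $\mathcal X(t)=\mathcal W(t)^{-1}*\mathcal Q^T*\mathcal B$.

### 3.2. Variations for Few Right-Hand Sides

**Windows.** If $n_3<n_2$, the solution has no right inverse. However, there can still be many $y$ for which $z=\mathcal X*y$ is supported on a window of $\ell$ frontal slices. Each frontal slice of the relation $\mathcal A*z=\mathcal B*y$ then involves only $\ell$ slices of $\mathcal A$. We find such pairs by least squares and recover $\mathcal X$ from $\hat z(\omega)=\hat X(\omega)\hat y(\omega)$.

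> **Algorithm 2 (Window method).**
>
> **Input:** $\mathcal B$, a noise level $\delta\ge0$, and integers $h\ge1$ and $1\le s\le g\le n$ with $k:=h+n-g+s-1\le n$.
>
> **Initialize:** set $\ell=n-g+s$ and $J=\{\ell-1,\dots,\ell+h-2\}$. Read $A_0,\dots,A_{k-1}$.
>
> **For** each $\omega\in\Omega$ and each standard basis vector $u\in\mathbb C^{n_3}$: find the minimum-norm complex pair $(z,y)$ that minimizes
> $$\sum_{j\in J}\|(\mathcal A*z-\mathcal B*y)_j\|^2+\delta^2\|y\|^2\tag{3.2}$$
> subject to $\hat y(\omega)=u$ and $z_j=0$ for $\ell\le j\le n-1$. Set $\hat X^{\rm out}(\omega)u=\hat z(\omega)$.
>
> **Output:** $\mathcal X^{\rm out}$.

The objective uses only the slices that were read. The minimum-norm minimizer is linear in $u$, so $\hat X^{\rm out}(\omega)u=\hat z(\omega)$ holds for every $u\in\mathbb C^{n_3}$. Conjugate symmetry shows that the output is real.

**Columns followed by frontal slices.** A column slice of $\mathcal A$ is the t-product of $\mathcal A$ with a column of $\mathcal I$, so it can serve as another right-hand side. Appending $n_2-r$ column slices to $\mathcal B$ generically makes the enlarged solution right invertible. One can then apply Algorithm 1, or Algorithm 2 with $g=n$.

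### 3.3. Computational Considerations

The matrices $C_j(\mathcal Q)$ differ only by column permutations, so Algorithm 1 needs one pseudoinverse. Each iteration then costs $O(nn_1n_2^2)$ operations, and the total storage is $O(nn_1n_3)$, the order of the size of $\mathcal B$. Algorithm 2 solves $nn_3$ linearly constrained least squares problems with at most $n(n_2+n_3)$ unknowns each. It therefore uses polynomially many arithmetic operations.

## 4. Slice Complexity and Convergence Analysis

Theorem 1 is the main result. The remaining results concern its consequences and efficient ways of approaching the threshold.

**Theorem 1 (Slice threshold).** *Let $n_1>n_2$, and define $\tau(a,c)$ and $\theta_c$ by (1.2).*

*(i) Let $(\mathcal A,\mathcal X)$ have a density. For any slice procedure, let $a,c,k$ be the numbers of distinct row, column and frontal slices that it reads. Then*
$$\mathbb P\big(\text{the output is }\mathcal X,\ \ a<n_2,\ \ c<n_2,\ \ k<\tau(a,c)\big)=0 .$$

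*(ii) Let $(\mathcal A,\mathcal X)$ be generic and $a,c<n_2$. Any $a$ row slices, $c$ column slices and $k\ge\tau(a,c)+\theta_c$ consecutive frontal slices determine the system. If $n$ is prime, the frontal slices need not be consecutive.*

*(iii) If in addition $n_3+c\ge n_2$, then any $k\ge\tau(a,c)$ frontal slices suffice in (ii), for every $n$.*

*Proof.* See Appendix B. ∎

The omitted cases are immediate: generically, $n_2$ row slices, all column slices, or all frontal slices determine $\mathcal X$. Since $\theta_c\le1$, the optimal number of frontal slices is $\lceil\tau(a,c)\rceil$ or $\lceil\tau(a,c)\rceil+1$. Section 5 shows that both values occur. Part (ii) asserts global uniqueness, so a procedure can recover $\mathcal X$ by solving polynomial equations.

**Corollary 2 (Choosing among slice types).** *Suppose that a row, column and frontal slice cost $w_1,w_2,w_3\ge0$, respectively, and that $(\mathcal A,\mathcal X)$ has a density. Put*

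$$w^*=\min\big\{\,w_1n_2,\ \ w_2n_2,\ \ w_3\tau,\ \ w_2(n_2-r)+w_3n\gamma\,\big\}.$$

*Every slice procedure has probability zero of being correct while spending less than $w^*$. One of four fixed strategies is almost surely correct and spends at most $w^*+2w_3$: rows only, columns only, frontal slices only, or $n_2-r$ columns followed by $\lceil n\gamma\rceil$ frontal slices.*

*Proof.* See Appendix B.4. ∎

Thus adaptive switching saves at most the price of two frontal slices, and only one mixture of types needs to be considered. If prices are proportional to the number of entries in a slice, rows are optimal. Frontal slices then tie with rows, up to rounding, exactly when $n_3\ge n_2$.

The next two theorems require no genericity.

**Theorem 3 (Convergence of frontal Kaczmarz).** *Let $\mathcal A$ be left invertible and $\mathcal X$ right invertible, and put $\nu=n\|C_0(\mathcal Q)\|^2$. Then*

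$$\mathbb E\|\mathcal W(t)-\mathcal W_*\|_F^2\le\Big(1-\frac1\nu\Big)^t\|\mathcal A\|_F^2,\qquad \nu\le n\min\left\{1,\frac{\|C_0(\mathcal A)\|^2}{\sigma_{\min}(\mathcal A)^2}\right\}.$$

*For $\varepsilon,\eta\in(0,1)$ and*
$$t\ge\nu\log\frac{4n\|\mathcal A\|_F^2}{\eta\,\varepsilon^2\sigma_{\min}(\mathcal A)^2},$$
*with probability at least $1-\eta$ the output is defined and $\|\mathcal X(t)-\mathcal X\|_F\le\varepsilon\|\mathcal X\|_F$.*

*Proof.* See Appendix C. ∎

Since $\nu\le n$, the conditioning of $\mathcal A$ affects the worst-case iteration count only through the logarithm. The method is most useful when $\nu\ll n$, when it can stop before completing a pass.

**Theorem 4 (Exactness and stability of the window method).** *Use the parameters of Algorithm 2, and let $G$ be a set of $g$ consecutive indices. Suppose that*

$$\sigma=\min_{\|x\|=1}\|C_J(\mathcal A)x\|>0,\qquad \beta=\min_{\|w\|=1}\|C_G(\mathcal X)^Tw\|>0 .$$

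*If $\mathcal B=\mathcal A*\mathcal X+\mathcal E$ with $\|\mathcal E\|_{op}\le\delta$, then*

$$\|\mathcal X^{\rm out}-\mathcal X\|_{op}\le\frac{2\chi\delta}{\sigma},\qquad \chi=1+\frac gs\sqrt{\frac gn}\,\frac{\|\mathcal X\|_{op}}{\beta}.$$

*In particular, the output is exact when $\delta=0$.*

**Corollary 5.** *A generic consistent system can be solved in polynomially many arithmetic operations from*

$$k_{\rm lin}=\min\big\{n,\ \lceil n\gamma\rceil+\lceil n(1-\theta)\rceil\big\}\le\tfrac43\tau+2$$

*frontal slices. If $n_3\ge n_2$, then $k_{\rm lin}=\lceil\tau\rceil$. If $n_1\ge nn_2$, then $k_{\rm lin}\le\lceil\tau\rceil+1$. The mixed strategy of Corollary 2 also runs in polynomial time.*

*Proof of Theorem 4 and Corollary 5.* See Appendix D. ∎

For Gaussian tensors, the quantities in these bounds can be controlled uniformly.

**Theorem 6 (Gaussian systems).** *There is an absolute constant $K_0$ with the following property. Let $N=\max\{3,nn_1,nn_3\}$, and let $\mathcal A$ have independent standard Gaussian entries.*

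*(i) If $n_3\ge n_2$ and $n_1\ge K_0\log^3N$, then with probability at least $1-4/N$ we have $\nu\le128(1+\tau)$ for every right invertible $\mathcal X$.*

*(ii) Let $\mathcal X$ also be standard Gaussian, let $0<\varepsilon<1$, and assume $n_2\ge K_0\varepsilon^{-4}\log^3N$. Take $h=\lceil n(\gamma+\varepsilon)\rceil$, $g=\lfloor n(\theta-\varepsilon)\rfloor$ and $s=\lceil\varepsilon n\rceil$, so that*
$$k<n(1-\theta+\gamma+3\varepsilon)+2 .$$
*If $k\le n$, then with probability at least $1-6/N$, for all $\delta\ge 0$ and all noise with $\|\mathcal E\|_{op}\le\delta$, Algorithm 2 satisfies*
$$\|\mathcal X^{\rm out}-\mathcal X\|_{op}\le\frac{88}{\varepsilon^3}\cdot\frac{\delta}{\sqrt{nn_1}} .$$

*Proof.* See Appendix E. ∎

By (i), Algorithm 1 gains a constant factor every $O(\lceil\tau\rceil)$ slices. The scale $\delta/\sqrt{nn_1}$ in (ii) is that of $\delta/\|\mathcal A\|_{op}$. Even with all slices, noise of the form $\mathcal A*\mathcal H$ forces a worst-case error of that size.

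Finally, we ask whether another change of variables could give a Kaczmarz method of comparable size when $n_3<n_2$. Such a method needs one constraint set for each slice, with the property that a point in all the sets yields a solution.

**Definition 4.1.** A *frontal splitting of dimension $D$* consists of sets $S_j(\mathcal B,A_j)\subseteq\mathbb R^D$, $j\in\mathbb Z_n$, and a map $\xi(\mathcal B,\zeta)$. The condition $\zeta\in S_j(\mathcal B,A_j)$ must be semialgebraic in $(\mathcal B,A_j,\zeta)$, and we require:

1. $\bigcap_jS_j(\mathcal A*\mathcal X,A_j)\neq\emptyset$ for generic $(\mathcal A,\mathcal X)$;
2. for all $\mathcal A$ and $\mathcal B$, every $\zeta\in\bigcap_jS_j(\mathcal B,A_j)$ satisfies $\mathcal A*\xi(\mathcal B,\zeta)=\mathcal B$.

**Theorem 7.** *If $n_3\le n_2\le nn_3$, the least dimension of a frontal splitting is*
$$\tau n_1n_2=nn_2n_3+nn_1(n_2-n_3).$$

*Proof.* See Appendix F. ∎

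The analogous splitting by row slices needs only the $nn_2n_3$ entries of $\mathcal X$. Frontal slices match this at $n_3=n_2$. For $n_3\le n_2/2$, they need at least half as many unknowns as $\mathcal A$ has entries. In that regime, the obstruction observed in [13] persists under all semialgebraic reformulations of this kind.

## 5. Examples

The table evaluates our results at the three sizes used in the main synthetic comparison of [13]. The entries follow from the theorems and are not numerical measurements.

| $(n_1,n_2,n_3,n)$ | Distinct slices read by FSD | Lower bound $\lceil\tau\rceil$ | Slices read by Algorithm 2 |
|---|---|---|---|
| $(100,20,10,10)$ | 10 | 6 | 7 |
| $(100,10,20,10)$ | 10 | 1 | 1 |
| $(100,10,10,20)$ | 20 | 2 | 2 |

The savings require $n_1>n_2$. In a square system, such as the deblurring examples of [13], a given $\mathcal B$ is compatible with every invertible $\mathcal A$.

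**Remark 1 (The choice of slices matters).** Let $n$ be even and $n_3<n_2$. Then reading every second frontal slice almost surely fails, however large $n_1$ is.

Indeed, generically there is a row vector $v$ with $v\hat X(1)=0$ and $v\hat X(-1)\ne0$. Let $\hat U(1)=\hat A(-1)e_1v$ and $\hat U(-1)=\pm\hat U(1)$, and let all other Fourier slices of $\mathcal U$ vanish. For the appropriate sign, $\mathcal U$ is supported on the unread slices. Moreover, $\mathcal U*\mathcal X+\mathcal A*\mathcal H=0$ for some $\mathcal H\ne0$. The argument of Appendix B.1 now applies.

In particular, at size $(24,3,2,2)$ both slices are needed although $\tau=5/6$. The additional slice in Theorem 1(ii) therefore cannot be removed in general.

## 6. Conclusion and Future Works

Formula (1.2) describes, to within one slice, how row, column and frontal slices substitute for one another. The value of a frontal slice is governed by the number of right-hand sides.

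Two questions remain. First, when $n_3<n_2$ and $n_1<nn_2$, we have not shown that the threshold can be attained in polynomial time using frontal slices alone. Our algorithm loses a factor of up to $4/3$. Second, the lower bound concerns exact solutions. A fixed accuracy may require fewer slices, and the optimal trade-off between accuracy and slice count is open.

## Appendix A. Ranks of Partial Block Circulant Matrices

**Lemma 8.** *For every nonempty $J\subseteq\mathbb Z_n$ and generic $\mathcal T$ of size $m_1\times m_2\times n$,*
$$\operatorname{rank}C_J(\mathcal T)=\min\{|J|m_1,\ nm_2\}.$$

*Proof.* Let $f_\omega=(\omega^{-j})_{j\in J}$. By Fourier inversion, the complex range of $C_J(\mathcal T)$ is spanned by the vectors $f_\omega\otimes\hat T(\omega)e_i$ with $(\omega,i)\in E:=\Omega\times\{1,\dots,m_2\}$.

Consider the matroid on $E$ in which $(\omega,i)$ is represented by $f_\omega$. We have $\sum_\omega f_\omega f_\omega^*=nI$. For $S\subseteq E$, the matrix $\sum_{(\omega,i)\in S}f_\omega f_\omega^*$ therefore has norm at most $nm_2$, and its trace is $|S||J|$. Hence $\operatorname{rk}S\ge|S||J|/(nm_2)$.

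By the matroid union theorem [15, Chapter 42], the largest union of $m_1$ independent sets has size

$$\min_{S\subseteq E}\big(|E\setminus S|+m_1\operatorname{rk}S\big)\ \ge\ \min\{nm_2,\ m_1|J|\}.$$

The inequality holds because the lower bound on $\operatorname{rk}S$ gives an affine function of $|S|\in[0,nm_2]$.

Choose disjoint independent sets $I_1,\dots,I_{m_1}$ attaining this size. Set $\hat T(\omega)e_i=e_l$ if $(\omega,i)\in I_l$, and $\hat T(\omega)e_i=0$ if $(\omega,i)$ lies in none of them. The nonzero spanning vectors are then linearly independent. This is a complex example of the required rank. ∎

## Appendix B. Proof of Theorem 1 and Corollary 2

Fix the slices that are read, with $a,c<n_2$. Let $P,Q,M$ be the sets of unread row, column and frontal indices, and put

$$p=|P|=n_1-a,\quad q=|Q|=n_2-c,\quad m=|M|=n-k,\quad d=n_1-n_2,\quad \rho=\min\{q,n_3\}.$$

Then $p>d\ge1$, $\theta_c=\rho/q$, and

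$$n-\tau(a,c)=\frac{nd\rho}{pq}.\tag{B.1}$$

We may assume $m\ge1$, since a generic $\mathcal A$ is left invertible. Let $\mathbb U$ be the space of tensors supported on $P\times Q\times M$. Let $\pi$ keep the entries outside this box, so that $\ker\pi=\mathbb U$. The available data and their derivative are

$$\Phi(\mathcal A,\mathcal X)=(\pi\mathcal A,\ \mathcal A*\mathcal X),\qquad D\Phi_{(\mathcal A,\mathcal X)}(\mathcal G,\mathcal H)=(\pi\mathcal G,\ \mathcal G*\mathcal X+\mathcal A*\mathcal H).$$

Write $\mathcal X_Q$ for the subtensor of $\mathcal X$ with row indices in $Q$.

### B.1. The lower bound

**Lemma 9.** *If $k<\tau(a,c)$, then for generic real $(\mathcal A,\mathcal X)$ there are real $\mathcal U\in\mathbb U$ and $\mathcal H\ne0$ with $\mathcal U*\mathcal X+\mathcal A*\mathcal H=0$.*

*Proof.* By (B.1), $mpq>nd\rho$.

Suppose first that $n_3<q$, so $\rho=n_3$. On each row of $\mathcal U$, multiplication by $\mathcal X$ is represented by $C_{-M}(\mathcal X_Q)$, up to permutations. Lemma 8 and $p>d$ give

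$$\dim(\mathbb U*\mathcal X)=p\min\{mq,nn_3\}>ndn_3 .$$

The tensors $\mathcal A*\mathcal H$ form a subspace of codimension $ndn_3$. The two spaces therefore have a nonzero common element, as required.

Suppose next that $n_3\ge q$, so $mp>nd$. The one-column tensors supported on $P\times M$ form a space of dimension $mp$, while the tensors $\mathcal A*w$ form a space of codimension $nd$. Hence some nonzero $\mathcal A*w$ is supported on $P\times M$. Let $\mathcal U$ have this tensor as its column $i\in Q$, and zeros elsewhere. Then $\mathcal H=-w*\mathcal X_{i::}$ satisfies the equation. It is nonzero because, generically, row $i$ of every $\hat X(\omega)$ is nonzero. ∎

*Proof of Theorem 1(i).* By conditioning on the random choices, we may take the procedure to be deterministic. There are finitely many collections of slices. Fix one with $a,c<n_2$ and $k<\tau(a,c)$. Let $Z$ be the measurable set of instances on which the procedure reads exactly this collection and is correct. It suffices to show that $Z$ is a null set.

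Two instances in $Z$ with the same value of $\Phi$ produce the same run. They therefore have the same $\mathcal X$.

On an open set of full measure, Lemma 9 applies and $D\Phi$ has its maximal rank. Near each point of this set, the constant rank theorem gives smooth coordinates $(u,v)$ in which $\Phi$ depends only on $u$ and the $v$-directions span $\ker D\Phi$. By Lemma 9, some entry of $\mathcal X$ has nonzero derivative in some coordinate $v_i$. On a small coordinate box, this entry is strictly monotone along every $v_i$-segment, while $\Phi$ is constant along it.

Thus $Z$ meets each such segment at most once. By Fubini's theorem, $Z$ is null in the box. Countably many boxes cover the open set, which completes the proof. ∎

### B.2. The upper bound

We work over $\mathbb C$. The hypothesis on the frontal slices is used only through the following property.

> **(V)** A nonzero scalar sequence supported on $M$ has a Fourier transform that vanishes at fewer than $m$ frequencies.

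If the slices are consecutive, then so is $M$. The transform is then a power of $\omega$ times a nonzero polynomial of degree less than $m$, and (V) follows. For prime $n$, (V) holds for every $M$ by Chebotarëv's theorem that all square submatrices of the Fourier matrix are nonsingular [18].

Put $b=\lceil mq/\rho\rceil$. By (B.1), the hypothesis $k\ge\tau(a,c)+\rho/q$ says that $mq/\rho+1\le nd/p$. Hence $b<nd/p<n$, and

$$pb+1\le nd.\tag{B.2}$$

Fix $i_0\in P$. For $\omega_0\in\Omega$ and a row vector $v\in\mathbb C^{1\times n_3}$, let $\mathcal F_{\omega_0}(v)$ have Fourier slice $e_{i_0}v$ at $\omega_0$ and zero Fourier slices elsewhere.

**Lemma 10.** *Assume (V) and (B.2). For generic $(\mathcal A,\mathcal X)$ and every $\omega_0\in\Omega$, the equation*

$$\mathcal U*\mathcal X+\mathcal A*\mathcal H=\mathcal F_{\omega_0}(v),\qquad \mathcal U\in\mathbb U,\tag{B.3}$$

*implies $\mathcal U=0$, $\mathcal H=0$ and $v=0$.*

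*Proof.* For each $\omega_0$ this is a full-rank condition, so one example suffices. To *deal* a finite set, list its elements periodically and give each recipient in turn the next prescribed number of terms.

*Choice of $\mathcal X$.* We claim that a generic $\mathcal X$ has the following property.

> **(R)** If a one-row tensor $u$ is supported on $Q\times M$ and $\hat u(\omega)\hat X(\omega)=0$ at $b$ distinct frequencies, then $u=0$.

Fix a set of $b$ frequencies, and deal $\rho$ elements of $Q$ to each. Since $\rho\le q$, the elements received by one frequency are distinct. Since $b\rho\ge mq$, each element goes to at least $m$ frequencies. Let the first $\rho$ columns of $\hat X(\omega)$ be the standard basis vectors dealt to $\omega$. The equations in (R) then make every entry of $\hat u$ vanish at $m$ frequencies, so $u=0$ by (V).

This proves the condition generically for each fixed set of frequencies. There are finitely many such sets, so the claim follows. Fix an $\mathcal X$ satisfying (R).

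*Choice of $\mathcal A$.* Deal $d$ elements of $P$ to each of the $n$ frequencies, beginning by giving $i_0$ to $\omega_0$. Let $R_\omega$ be the set received by $\omega$. It has $d$ elements because $d<p$. By (B.2), every $i\in P$ belongs to at least $b$ of these sets, and $i_0$ belongs to at least $b+1$. Let the columns of $\hat A(\omega)$ be the $n_2$ standard basis vectors $e_i\in\mathbb C^{n_1}$ with $i\notin R_\omega$.

*Verification.* Suppose that (B.3) holds, and let $u_i$ be row $i$ of $\mathcal U$. Row $i$ of $\hat A(\omega)$ vanishes for $i\in R_\omega$. Hence

$$\hat u_i(\omega)\hat X(\omega)=0\qquad\text{whenever } i\in R_\omega\text{ and }(i,\omega)\ne(i_0,\omega_0).$$

For every $i\in P$, this holds at $b$ or more frequencies. Property (R) gives $\mathcal U=0$. Row $i_0$ of (B.3) at $\omega_0$ now gives $v=0$. Finally, $\mathcal H=0$ because $\mathcal A$ is left invertible. ∎

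*Proof of Theorem 1(ii).* Let $V$ be the Zariski closure of the image of $\Phi$. It is irreducible, and its dimension is the generic rank of $D\Phi$. Its singular points form a proper closed subset. For generic $(\mathcal A,\mathcal X)$, the point $\Phi(\mathcal A,\mathcal X)$ is therefore smooth, and the tangent space of $V$ there equals the range of $D\Phi_{(\mathcal A,\mathcal X)}$. Take such a pair for which Lemma 10 also holds.

Let $(\mathcal A',\mathcal X')$ be any pair with the same data. It need not be generic. Since $\Phi$ maps into $V$, the range of $D\Phi_{(\mathcal A',\mathcal X')}$ lies in the same tangent space. Thus, for every $\mathcal G$, the range of $D\Phi_{(\mathcal A,\mathcal X)}$ contains

$$D\Phi_{(\mathcal A',\mathcal X')}(\mathcal G,0)-D\Phi_{(\mathcal A,\mathcal X)}(\mathcal G,0)=\big(0,\ \mathcal G*(\mathcal X'-\mathcal X)\big).$$

In other words, $\mathcal G*(\mathcal X'-\mathcal X)=\mathcal U*\mathcal X+\mathcal A*\mathcal H$ for some $\mathcal U\in\mathbb U$ and some $\mathcal H$.

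Choose $\hat G(\omega_0)=e_{i_0}e_l^T$, with all other Fourier slices zero. The left side becomes $\mathcal F_{\omega_0}(v)$, where $v$ is row $l$ of $\hat X'(\omega_0)-\hat X(\omega_0)$. Lemma 10 gives $v=0$. As $l$ and $\omega_0$ are arbitrary, $\mathcal X'=\mathcal X$.

Now $\mathcal A'-\mathcal A\in\mathbb U$ and $(\mathcal A'-\mathcal A)*\mathcal X=0$. Another application of Lemma 10 gives $\mathcal A'=\mathcal A$. ∎

### B.3. Proof of Theorem 1(iii)

Here $\rho=q$, and $k\ge\tau(a,c)$ means $mp\le nd$. We first show that, for generic $\mathcal A$,

$$\mathcal A*w\text{ is supported on }P\times M\quad\Longrightarrow\quad w=0.\tag{B.4}$$

One example suffices. Take a generic $\mathcal L$ of size $d\times n_1\times n$, and let $\mathcal L_P$ consist of its columns in $P$. On tensors supported on $P\times M$, the map $x\mapsto\mathcal L*x$ has matrix $C_M(\mathcal L_P^T)^T$. It is injective by Lemma 8. Let the columns of $\hat A(\omega)$ be a basis of $\ker\hat L(\omega)$. Then $\mathcal L*\mathcal A=0$ and $\mathcal A$ is left invertible, which gives (B.4).

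Now let $(\mathcal A,\mathcal X)$ be generic, and let $(\mathcal A',\mathcal X')$ have the same data. Each $\hat X_Q(\omega)$ has rank $q$. The columns of $\hat B(\omega)$, together with the columns of $\hat A(\omega)$ that were read, therefore span the $n_2$-dimensional range of $\hat A(\omega)$. All these columns also lie in the range of $\hat A'(\omega)$, so the two ranges coincide.

Consequently, each column of $\mathcal A'-\mathcal A$ has the form $\mathcal A*w$. It is supported on $P\times M$, so it vanishes by (B.4). Hence $\mathcal A'=\mathcal A$, and then $\mathcal X'=\mathcal X$. ∎

### B.4. Proof of Corollary 2

The upper bound follows from Theorem 1, since $\tau(0,n_2-r)=n\gamma$.

For the lower bound, a run with $a\ge n_2$ or $c=n_2$ costs at least $w^*$. By Theorem 1(i), almost every other correct run costs at least

$$f(a,c)=w_1a+w_2c+w_3\tau(a,c).$$

The function $\tau(a,c)$ is constant in $c$ for $c\ge n_2-r$, so we may restrict to $c\le n_2-r$. On the real rectangle $[0,n_2]\times[0,n_2-r]$,

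$$f(a,c)=w_1a+w_2c+w_3n\left(1-\frac{(n_1-n_2)\,r}{(n_1-a)(n_2-c)}\right).$$

This is concave in each variable separately, so its minimum occurs at a corner. The corners with $a=n_2$ give at least $w_1n_2$. The other two give $w_3\tau$ and $w_2(n_2-r)+w_3n\gamma$. ∎

## Appendix C. Proof of Theorem 3

Write $C_j=C_j(\mathcal Q)$, and let $\Pi_j=C_j^\dagger C_j$ be the orthogonal projection onto its row space. By (3.1), the error $\Delta_t=\operatorname{unfold}(\mathcal W(t)-\mathcal W_*)$ satisfies $\Delta_{t+1}=(I-\Pi_j)\Delta_t$.

The matrix $\operatorname{bcirc}(\mathcal Q)$ has orthonormal columns, so $\sum_jC_j^TC_j=I$. All $C_j$ have the same norm. Therefore

$$\frac1n\sum_j\Pi_j\succeq\frac1n\sum_j\frac{C_j^TC_j}{\|C_0\|^2}=\frac1\nu I.$$

Since $\|\Delta_0\|_F=\|\mathcal A\|_F$, this gives the contraction estimate.

The tensors $\mathcal W_*$ and $\mathcal A$ have the same smallest singular value. The bounds on $\nu$ follow from $\|C_0\|\le1$ and $C_0=C_0(\mathcal A)\operatorname{bcirc}(\mathcal W_*^{-1})$.

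For the stated $t$, Markov's inequality shows that, with probability at least $1-\eta$,

$$\|\mathcal W(t)-\mathcal W_*\|_{op}\le\sqrt n\,\|\Delta_t\|_F\le\varepsilon\,\sigma_{\min}(\mathcal A)/2 .$$

On this event, $\mathcal W(t)$ is invertible and $\|\mathcal W(t)^{-1}\|_{op}\le2/\sigma_{\min}(\mathcal A)$. The conclusion follows from

$$\mathcal X(t)-\mathcal X=\mathcal W(t)^{-1}*(\mathcal W_*-\mathcal W(t))*\mathcal X.\qquad∎$$

## Appendix D. Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Fix $\omega\in\Omega$ and a unit vector $u$. We first construct a pair that is feasible for (3.2) and satisfies

$$z^*=\mathcal X*y^*,\qquad\|y^*\|\le\chi/\sqrt n.\tag{D.1}$$

Let $y^0_j=\omega^{-j}u/n$. Then

$$\hat y^0(\omega)=u,\qquad \|y^0\|=n^{-1/2},\qquad (\mathcal X*y^0)_j=\omega^{-j}\hat X(\omega)u/n.$$

Translating $G$ does not change $\beta$, so take $G$ to be the integer interval $\{\ell,\dots,n+s-1\}$. Its $g$ elements are distinct modulo $n$. Let $j_0$ be its midpoint, and define

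$$w_j=\frac{j-j_0}{s}\cdot\frac{\omega^{-j}\hat X(\omega)u}{n}\quad(j\in G).\qquad\text{Then}\qquad\|w\|\le\frac{g}{2s}\cdot\frac{\sqrt g\,\|\mathcal X\|_{op}}{n}.$$

By the definition of $\beta$, there is $y'$ with $(\mathcal X*y')_j=w_j$ on $G$ and $\|y'\|\le\|w\|/\beta$. Put

$$y^1_j=\omega^sy'_{j+s}-y'_j.$$

Then $\hat y^1(\omega)=0$ and $\|y^1\|\le2\|y'\|$. For $\ell\le j\le n-1$, both $j$ and $j+s$ lie in $G$, so

$$(\mathcal X*y^1)_j=\omega^sw_{j+s}-w_j=(\mathcal X*y^0)_j .$$

Thus $y^*=y^0-y^1$ and $z^*=\mathcal X*y^*$ are feasible and satisfy (D.1).

We have $\mathcal A*z^*-\mathcal B*y^*=-\mathcal E*y^*$. The minimum of (3.2) is therefore at most $2\delta^2\chi^2/n$. Let $(z,y)$ be the minimizer. The identity

$$\mathcal A*(z-\mathcal X*y)=(\mathcal A*z-\mathcal B*y)+\mathcal E*y,$$

restricted to the slices in $J$, and the Cauchy–Schwarz inequality give

$$\sigma\|z-\mathcal X*y\|\le\Big(\sum_{j\in J}\|(\mathcal A*z-\mathcal B*y)_j\|^2\Big)^{1/2}+\delta\|y\|\le\frac{2\delta\chi}{\sqrt n}.$$

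Finally,

$$\|(\hat X^{\rm out}(\omega)-\hat X(\omega))u\|=\|\hat z(\omega)-\hat X(\omega)\hat y(\omega)\|\le\sqrt n\,\|z-\mathcal X*y\|\le\frac{2\chi\delta}{\sigma}.$$

Take the maximum over $u$ and $\omega$. ∎

*Proof of Corollary 5.* If $k_{\rm lin}=n$, read all slices. Otherwise take $\delta=0$, $s=1$, $h=\lceil n\gamma\rceil$ and $g=\lfloor n\theta\rfloor$. Then $g\ge1$, and Algorithm 2 reads $h+n-g=k_{\rm lin}$ slices. Since $hn_1\ge nn_2$ and $gn_2\le nn_3$, Lemma 8 gives $\sigma,\beta>0$ generically. The output is exact by Theorem 4.

For the bound on $k_{\rm lin}$, it suffices to prove

$$\min\{1,\ 1-\theta+\gamma\}\le\tfrac43(1-\theta+\theta\gamma).$$

If $\gamma\ge\theta$, then $1-\theta+\theta\gamma\ge1-\theta+\theta^2\ge3/4$. If $\gamma\le\theta$, consider $4(1-\theta+\theta\gamma)-3(1-\theta+\gamma)$. It is affine in $\gamma$, with value $1-\theta\ge0$ at $\gamma=0$ and value $(1-2\theta)^2\ge0$ at $\gamma=\theta$. This proves the inequality.

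The two special cases follow from $\theta=1$ and from $\lceil n\gamma\rceil=1$, respectively. For the mixed strategy, the enlarged solution is right invertible. Theorem 4 then applies with $g=n$, $s=1$ and $h=\lceil n\gamma\rceil$. ∎

## Appendix E. Proof of Theorem 6

We use the following result of Bandeira, Boedihardjo and van Handel [2, Corollary 2.2, Lemma 2.5 and the smallest singular value bounds in Section 3].

> Let $Y$ be a centered real matrix with jointly Gaussian entries and dimensions at most $N$, where $N\ge3$. Suppose that $\mathbb EY^TY=\lambda_1^2I$ and $\mathbb EYY^T=\lambda_2^2I$, with $\lambda_1\ge\lambda_2$. Let $v^2$ be the spectral norm of the covariance matrix of its entries. With probability at least $1-2e^{-t^2}$, every singular value of $Y$ is within
> $$K\big(\sqrt{v\lambda_1}\,\log^{3/4}N+vt\big)$$
> of $[\lambda_1-\lambda_2,\lambda_1+\lambda_2]$. Here $K$ is an absolute constant.

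**Lemma 11.** *Let $\mathcal T$ be a standard Gaussian tensor of size $m_1\times m_2\times n$, and let $J\neq\emptyset$. Let $\lambda_1\ge\lambda_2$ be the numbers $\sqrt{|J|m_1}$ and $\sqrt{nm_2}$ in decreasing order. Suppose that $N\ge\max\{3,nm_1,nm_2\}$, $0<\varepsilon\le1$ and $m_1\ge K_0\varepsilon^{-4}\log^3N$. With probability at least $1-2/N$, all singular values of $C_J(\mathcal T)$ lie in*

$$[\lambda_1-\lambda_2-\varepsilon\lambda_1/4,\ \ \lambda_1+\lambda_2+\varepsilon\lambda_1/4].$$

*Proof.* Put $Y=C_J(\mathcal T)$. No Gaussian variable occurs twice in a row or column, so $\mathbb EY^TY=|J|m_1I$ and $\mathbb EYY^T=nm_2I$. Each variable occupies exactly $|J|$ entries, so $v=\sqrt{|J|}\le\lambda_1/\sqrt{m_1}$. Apply the quoted result to $Y$ or $Y^T$ with $t=\sqrt{\log N}$. The deviation is at most $2K\lambda_1m_1^{-1/4}\log^{3/4}N$. This is at most $\varepsilon\lambda_1/4$ when $K_0=(8K)^4$. ∎

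*Proof of Theorem 6(i).* Here $\tau=nn_2/n_1$. If $n_1\le4n_2$, then $\nu\le n\le4\tau$. Otherwise, apply Lemma 11 with $\varepsilon=1$ to $J=\mathbb Z_n$ and to $J=\{0\}$. This gives

$$\sigma_{\min}(\mathcal A)^2\ge nn_1/16,\qquad\|C_0(\mathcal A)\|^2\le8(n_1+nn_2).$$

Theorem 3 yields $\nu\le128(1+\tau)$. ∎

*Proof of Theorem 6(ii).* The assumption $k\le n$ gives $h+s-1\le g\le n$. Thus the parameters are admissible and $\gamma+\varepsilon\le1$. Also $gn_2\le nn_3(1-\varepsilon)$. Apply Lemma 11 to $C_J(\mathcal A)$, $C_G(\mathcal X)$ and $\operatorname{bcirc}(\mathcal X)$. Using $\sqrt{\gamma+\varepsilon}-\sqrt\gamma\ge\varepsilon/2$ and $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$, we obtain

$$\sigma\ge\frac\varepsilon4\sqrt{nn_1},\qquad\beta\ge\frac\varepsilon4\sqrt{nn_3},\qquad\sqrt{\frac gn}\,\|\mathcal X\|_{op}\le\frac54\big(\sqrt{gn_2}+\sqrt{gn_3}\big)\le\frac52\sqrt{nn_3}.$$

Since $g/s\le1/\varepsilon$, it follows that $\chi\le1+10\varepsilon^{-2}\le11\varepsilon^{-2}$. Theorem 4 gives the stated bound. ∎

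## Appendix F. Proof of Theorem 7

*Lower bound.* Consider a splitting of dimension $D$. Let $\Gamma$ be the set of triples $(\mathcal A,\mathcal X,\zeta)$ such that $\mathcal A$ is left invertible, the matrix $[X_0\ \cdots\ X_{n-1}]$ has rank $n_2$, and $\zeta\in\bigcap_jS_j(\mathcal A*\mathcal X,A_j)$. This set is semialgebraic. Both rank conditions hold generically, since $n_2\le nn_3$. Requirement 1 of Definition 4.1 therefore gives

$$\dim\Gamma\ge nn_1n_2+nn_2n_3 .$$

We claim that $(\mathcal A,\mathcal X,\zeta)\mapsto(\mathcal A*\mathcal X,\zeta)$ is injective on $\Gamma$. Suppose that $(\mathcal A,\mathcal X,\zeta)$ and $(\mathcal A',\mathcal X',\zeta)$ have the same product $\mathcal B$. Requirement 2 and left invertibility give $\mathcal X=\xi(\mathcal B,\zeta)=\mathcal X'$.

Replace a single slice $A_j$ of $\mathcal A$ by $A_j'$. The point $\zeta$ still lies in every constraint set. By requirement 2, the modified tensor also maps $\mathcal X$ to $\mathcal B$. Hence $(A_j'-A_j)X_l=0$ for every $l$, and so $A_j'=A_j$. This proves the claim.

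Injective semialgebraic maps preserve dimension. Therefore $nn_1n_3+D\ge nn_1n_2+nn_2n_3$, which is the required bound.

*Upper bound.* Let $\zeta=(\mathcal C,\mathcal V,\mathcal W)$, with respective sizes

$$n_1\times(n_2-n_3)\times n,\qquad n_3\times n_3\times n,\qquad (n_2-n_3)\times n_3\times n.$$

These tensors have $nn_1(n_2-n_3)+nn_2n_3$ entries in total. Let $S_j(\mathcal B,A_j)$ require that $\mathcal V$ be invertible and that $A_j$ equal the $j$-th frontal slice of $[\,\mathcal B*\mathcal V+\mathcal C*\mathcal W,\ \ \mathcal C\,]$. Define

$$\xi(\mathcal B,\zeta)=\begin{bmatrix}\mathcal I\\-\mathcal W\end{bmatrix}*\mathcal V^{-1}.$$

Multiplying out verifies requirement 2.

For requirement 1, let $\mathcal X'$ consist of the first $n_3$ rows of $\mathcal X$, and let $\mathcal X''$ consist of the remaining rows. Generically, $\mathcal X'$ is invertible. Take $\mathcal V=(\mathcal X')^{-1}$ and $\mathcal W=-\mathcal X''*\mathcal V$, and let $\mathcal C$ consist of the last $n_2-n_3$ columns of $\mathcal A$. This point lies in every $S_j$. ∎
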